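# Asymmetric $k$-center Clustering Under Robust Stability: Factor Two Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for asymmetric $k$-center on $(2,\varepsilon)$-perturbation resilient instances whose optimal clusters have more than $2\varepsilon n$ points. Its output is $\varepsilon$-close to the optimal clustering and has at most twice the optimal radius. The best earlier algorithm of this kind needed $(3,\varepsilon)$-resilience. Under standard complexity assumptions, the resilience factor, the error and the radius are all best possible.

## 1. Asymmetric $k$-center Clustering

A city with one-way streets must station $k$ ambulances so that the slowest response is as quick as possible.

Formally, $S$ is a set of $n$ points with rational distances $d(u,v)\ge0$. Distances vanish exactly when $u=v$ and obey $d(u,w)\le d(u,v)+d(v,w)$, but need not be symmetric. Asymmetric $k$-center (AKC) asks for a set $X\subseteq S$ of exactly $k$ centers minimizing
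$$\operatorname{cost}(X)=\max_{p\in S}\min_{x\in X}d(x,p).$$
The minimum is $r^*$. An *optimal clustering* assigns each point to a nearest member of an optimal $X$, with ties resolved in any way. Fix one, $\mathcal{OPT}=\{C_1,\dots,C_k\}$, with center set $C$.

**Known approximation results.** Symmetric $k$-center has a 2-approximation [G 1985]. AKC has an $O(\log^* n)$-approximation [PV 1998] and a matching hardness result [C+ 2005].

## 2. Perturbation Resilience

To move past worst-case bounds, Bilu and Linial [BiL 2012] considered instances whose optimum survives distortions of the input. Balcan and Liang [BaL 2016] introduced the robust version, in which a few points may change cluster.

An *$\alpha$-perturbation* is a function $d'$ with $d\le d'\le\alpha d$. Two clusterings are *$\varepsilon$-close* if $\sum_i|C_i\setminus C'_{\sigma(i)}|\le\varepsilon n$ for some permutation $\sigma$.

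**Definition.** An instance is *$(\alpha,\varepsilon)$-perturbation resilient*, or $(\alpha,\varepsilon)$-PR, if every optimal clustering of every $\alpha$-perturbation is $\varepsilon$-close to $\mathcal{OPT}$. The case $\varepsilon=0$ is called $\alpha$-PR.

*Metric* resilience [AMM 2017] asks this only of perturbations that obey the triangle inequality, so it is a weaker assumption.

## 3. Prior Work

- [ABS 2012], [BaL 2016], [AMM 2017]: exact algorithms for symmetric center-based objectives under 3-PR, $(1+\sqrt2)$-PR and metric 2-PR, respectively.
- [W]: an exact algorithm for AKC under 3-PR. This talk, our starting point, lists AKC under $(\alpha,\varepsilon)$-PR as open.
- [BHW 2020]: an exact algorithm for AKC under metric 2-PR. For fixed $\gamma>0$, no polynomial algorithm recovers $\mathcal{OPT}$ under $(2-\gamma)$-PR unless NP = RP, even with symmetric distances.
- [CG 2018]: the natural linear program for AKC is integral under metric 2-PR.
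- [BHW 2020, Theorem 6.17]: an $\varepsilon$-close clustering for AKC under $(3,\varepsilon)$-PR, when all $|C_i|>2\varepsilon n$. This result uses non-metric perturbations. It is the strongest robust result for AKC that we know of.

**Results of this paper.**

- Theorem 1 lowers the factor 3 in the last result to 2, with the same error and the same size bound. It needs only metric resilience. Its case $\varepsilon=0$ is the exact 2-PR theorem.
- Theorem 2 shows that its error and radius cannot be improved at any resilience factor, unless P = NP.

## 4. Asymmetric $k$-center under $(2,\varepsilon)$-PR

**Theorem 1.** *There is a deterministic polynomial-time algorithm with the following guarantee. If an AKC instance is metric $(2,\varepsilon)$-PR and all $|C_i|>2\varepsilon n$, it returns $k$ centers of cost at most $2r^*$ whose clustering is $\varepsilon$-close to $\mathcal{OPT}$.*

The algorithm is given neither $\varepsilon$ nor $r^*$. The exponent of its running time is a very large absolute constant, independent of $k$ and $\varepsilon$.

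**Idea.** Write $\Gamma(p)=\{u:d(u,p)\le r^*\}$. If $c$ is an optimal center, any point of $\Gamma(c)$ covers the cluster of $c$ within $2r^*$, as in [PV 1998]. So we want one point from each of $k$ unknown sets. A linear program finds such a choice fractionally. To round it, we let each cluster elect its favorite candidate. If two clusters elect points of the same unknown set, their next preferences reveal that set, or its union with one other.

Put $m=\lfloor\varepsilon n\rfloor$. Assume $k\ge2$ and $n\ge k+9$, since otherwise all center sets can be enumerated. A point $p$ *prefers* $u$ to $v$ if $d(u,p)<d(v,p)$, with ties broken by a fixed order of $S$. Points are always assigned to their most preferred center. Call $X$ *good* if $|X|=k$ and $\operatorname{cost}(X)\le2r^*$.

The next lemma adapts [BHW 2020, Theorem 3.1]; see [BW 2017, CG 2018] for metric versions. It is our only use of resilience.

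**Lemma 1.** *The clustering of every good set is $\varepsilon$-close to $\mathcal{OPT}$.*

*Proof.* Let $\phi(t)=\min\{2t,\max\{2r^*,t\}\}$, so $t\le\phi(t)\le2t$. The function $\phi$ is nondecreasing. It is subadditive because $\phi(t)/t$ is nonincreasing. Hence $\phi\circ d$ is a metric 2-perturbation. Its optimal cost is $\phi(r^*)=2r^*$, which every good set attains. A nearest center under $d$ is also nearest under $\phi\circ d$. ∎

It therefore suffices to find a good set.

For a good $X$, Lemma 1 matches clusters with centers so that at most $m$ points are *misplaced*, meaning not assigned to the center matched with their cluster. For $u\ne v$, let
$$\delta_i(u,v)=\frac{|\{p\in C_i: p\text{ prefers }v\text{ to }u\}|}{|C_i|}.$$
Then $\delta_i(u,v)+\delta_i(v,u)=1$ and $\delta_i(u,w)\le\delta_i(u,v)+\delta_i(v,w)$.

Say that $u$ *beats* $v$ on $i$ if $\delta_i(u,v)<1/2$. Say that $u\in X$ *wins* $i$ in $X$ if it beats every other member of $X$ on $i$. Since $|C_i|>2m$, the center matched with $C_i$ wins $i$. This gives:

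> **(W)** In a good set, each cluster has exactly one winner, and each member wins exactly one cluster.

## 5. Properties of the Candidate Set $T$

A *state* consists of a set $T\subseteq S$ and a vector $y^u\in\mathbb Q_{\ge0}^T$ for each $u\in T$. It is *valid* with respect to a partition of $T$ into $k$ nonempty *slots* if:

1. every *transversal* (a set with one point from each slot) is good;
2. every slot is a singleton or equals $\Gamma(c)\cap T$ for some $c\in S$;
3. every $y^u$ gives each slot total mass 1, and $y^u_u=1$.

The algorithm sees the state but not the slots. Let $y$ be the average of the vectors $y^u$. It is positive on $T$ and gives each slot mass 1.

To *fix* $u\in T$, delete the other points of its slot and set coordinate $u$ of all remaining vectors to 1. This preserves validity. The new transversals are the old ones that contain $u$.

In a valid state, cluster $i$ is

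- *settled* if the same point $u$ wins $i$ in all transversals;
- *spoiled* if, in addition, some $v\neq u$ lies in all transversals and has $\delta_i(u,v)>1/16$;
- *calm* if it is not spoiled and cannot be spoiled by fixing at most four points.

Fixing points keeps settled clusters settled and spoiled clusters spoiled. A *proxy* for $C_i$ is a set $K_i\subseteq S$ with $|K_i\triangle C_i|\le|C_i|/8$.

**Fact 1.** *In polynomial time we can list states, at least one of which is valid.*

**Fact 2.** *From a valid state we can compute disjoint subsets of $S$ in polynomial time with the following property. After discarding those of size at most $m$, and at most $10^6$ suitable others, the rest are proxies for distinct clusters. At most $10^6$ clusters are left without a proxy.*

**Fact 3.** *In a valid state, any cluster can be settled by fixing at most two points, and at most seven clusters are spoiled.*

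**Fact 4.** *Suppose we have a valid state and one proxy for each of some clusters, called active. Suppose the active clusters are calm and all others are settled. Then in polynomial time we can either find a transversal or shrink $T$ by fixing one or two points.*

## 6. Algorithm

"Guess" means "try every possibility". A guessed fixing specifies a point and its slot, so by condition 2 there are $O(n^2)$ possibilities.

1. Guess $m$ and a state from the list of Fact 1.
2. Compute the sets of Fact 2 and guess which to discard. The remaining sets represent the active clusters.
3. Guess and perform at most $2\cdot10^6$ fixings.
4. Apply Fact 4 repeatedly until it returns a set of centers. Before any application the run may *intervene*, at most seven times in total. An intervention guesses up to four fixings, performs them, and deactivates one guessed cluster.
5. Among all runs that return $k$ centers, output the cheapest result.

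A run is abandoned if a step cannot be carried out, or if an application of Fact 4 neither returns centers nor shrinks $T$.

*Proof of Theorem 1.* Each run applies Fact 4 at most $n$ times. It is determined by a constant number of guesses, including the times of its interventions, each with polynomially many options. So the total time is polynomial.

Consider a run that guesses correctly in Steps 1 and 2. By Fact 3, it can use Step 3 to settle every cluster without a proxy. Whenever an active cluster is not calm, let the run intervene to spoil and deactivate it. These clusters are distinct and stay spoiled, so seven interventions suffice by Fact 3.

The hypotheses of Fact 4 then hold at every application, and this run returns a transversal. The final output costs no more, so it is good. Lemma 1 completes the proof. ∎

## 7. A Useful Lemma

In a valid state, call $u$ a *leader* of $i$ if it wins $i$ in every transversal containing $u$. All leaders of $i$ lie in one slot, since otherwise two of them would share a transversal. By (W), no point leads two clusters.

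**Lemma 2.** *In a valid state, the following hold for each cluster $i$.*

*(a) Cluster $i$ has a leader, or it can be spoiled by fixing two points.*

*(b) If it cannot be spoiled by fixing at most three points, then its set $H$ of leaders is nonempty, and $\delta_i(u,v)\le1/8$ for all $u\in H$ and $v\in T\setminus H$.*

Part (a) is related to Bondy's theorem on cycles in multipartite tournaments [B 1976]. We prove what we need directly.

*Proof.* (a) Call a point *live* if it wins $i$ in some transversal. For live points in different slots, write $u\to v$ if $u$ beats $v$ on $i$.

Let $v$ win $i$ in a transversal $X$. If we replace members of $X$ other than $v$, the winner is $v$ or one of the new points. This has two consequences. A point of another slot that beats a live point is itself live. Also, there is no directed triangle. Hence
$$x\to u\to v,\ \text{ with $x,v$ in different slots}\quad\Longrightarrow\quad x\to v.\tag{1}$$
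By (1), a shortest directed path alternates between two slots. Also by (1), if $z\to u_0$ and a path $u_0\to\dots\to u_\ell$ avoids the slot of $z$, then $z\to u_\ell$.

Let $D$ be a strongly connected component with no entering arc. If $D=\{u\}$, no point of another slot beats $u$, so $u$ is a leader. Assume $|D|\ge2$.

We claim that no path $x\to u\to v$ in $D$ uses three slots. Suppose one does. A shortest path from $v$ to $u$ stays in the slots of $v$ and $u$. Let $v'\to u$ be its last arc, so $v'$ is in the slot of $v$. The path $u\to v\to\dots\to v'$ avoids the slot of $x$, which gives $x\to v'$. But a shortest path from $u$ to $x$ avoids the slot of $v'$, which gives $v'\to x$. This contradiction proves the claim.

Now take any arc $u\to v$ in $D$. A point of another slot that beats $u$ is live and lies in $D$. By the claim it lies in the slot of $v$. So fixing $u$ and $v$ settles $i$ with winner $u$.

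By the claim, a shortest cycle in $D$ alternates between two slots. Its length is 4, since otherwise the arc between its first and fourth vertices would give a shorter cycle. Each point of $C_i$ has a linear preference order, so it disagrees with at least one of the four arcs. Some arc $u\to v$ therefore has $\delta_i(u,v)\ge1/4$. Fixing its ends spoils $i$.

(b) By (a), $H\neq\emptyset$. Let $u\in H$. If $v$ is in another slot, then $\delta_i(u,v)\le1/16$, since otherwise fixing $u$ and $v$ would spoil $i$.

Suppose instead that $v\notin H$ shares the slot of $u$. After fixing $v$, two more fixings cannot spoil $i$, so (a) gives a leader $x$ in the new state. Since $v\notin H$, we have $x\ne v$, so $x$ is in another slot. Fixing $v$ and $x$ does not spoil $i$, so $\delta_i(x,v)\le1/16$. Hence $\delta_i(u,v)\le\delta_i(u,x)+\delta_i(x,v)\le1/8$. ∎

## 8. Proof of Facts 1 and 2

### Fact 1

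Enumerating a constant number of exceptional centers is an idea from [BHW 2020, Section 6.3]. The linear program below is the standard one, studied under 2-PR in [CG 2018].

**Claim.** *No set of at most $k-3$ points has cost at most $2r^*$.*

*Proof.* Suppose one does. Pad it to a set $Y$ of size $k-3$, so that every $k$-set containing $Y$ is good. Take such a set $X=Y\cup\{u_1,u_2,u_3\}$, and number the clusters so that $u_i$ wins $i$ in $X$.

For $v\notin X$ and $i\in\{1,2,3\}$, call $v$ *direct at $i$* if it wins $i$ in $X-u_i+v$. If it is not direct, the winner is the unique point $x_i\in X-u_i$ that beats the rest of $X-u_i$ on $i$. This point does not depend on $v$.

At least nine points lie outside $X$. So two of them, $v$ and $v'$, are direct at exactly the same indices.

*Case 1: they are direct at all three.* One of them, say $v$, beats the other on two indices $i,j$. Then $v$ wins both $i$ and $j$ in $X-u_i-u_j+v+v'$, contrary to (W).

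*Case 2: they are not direct at some $\ell$.* Let $x=x_\ell$, and let $a\neq\ell$ be the cluster that $x$ wins in $X$. In $X-u_\ell+v$ the point $x$ cannot also win $a$, so $v$ beats $x$ on $a$.

Choose two indices $i,j\in\{1,2,3\}$ with $u_i,u_j\ne x$. In $X-u_i+v$, the point $x$ does not win $a$. Nor does it win any cluster won in $X$ by another member of $X-u_i$. By (W) it wins $i$. So $v$ is not direct at $i$, and $x_i=x$. Then $v'$ is not direct at $i$ either, and $x$ beats $v'$ on $i$. The same holds for $j$. Thus $x$ wins both $i$ and $j$ in $X-u_i-u_j+v+v'$, contrary to (W). ∎

Join two optimal centers $c,c'$ if $\Gamma(c)\cap\Gamma(c')\ne\emptyset$. A point of this intersection covers both clusters within $2r^*$. By the claim, a maximal matching in this graph has at most two edges. Let $B_0$ be its set of endpoints. The sets $\Gamma(c)$ for $c\in C\setminus B_0$ are pairwise disjoint, so
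$$B=B_0\cup\{c\in C:\Gamma(c)\cap B_0\neq\emptyset\}$$
has at most eight points.

For $c\in C\setminus B$, the set $\Gamma(c)$ avoids $B_0$ by definition. It avoids each $b\in B\setminus B_0$ because $b\in\Gamma(b)$. Therefore the $k$ sets
$$\{b\}\quad(b\in B),\qquad\Gamma(c)\quad(c\in C\setminus B)\tag{2}$$
are disjoint. Any choice of one point from each is good.

Enumerate the possibilities for $r^*$ and $B$. For $T\subseteq S$, consider the linear system in $z\in\mathbb R_{\ge0}^S$:
$$z(T)=z(S)=k,\qquad z_b=1\ \ (b\in B),\qquad z(\Gamma(p))\ge1\ \ (p\in S).$$
Start with $T=S$. While some $u\in T$ admits no solution with $z_u=1$, delete it. At the end, let $y^u$ be a basic solution with $z_u=1$.

For the correct $r^*$ and $B$, the indicator vector of $C$ stays feasible, so $C\subseteq T$. Every solution gives mass at least 1 to each of the $k$ disjoint sets in (2). It therefore gives mass exactly 1 to each, and none elsewhere. The intersections of these sets with $T$ are thus the slots of a valid state. ∎

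### Fact 2

Form a random transversal by choosing a point from each slot independently, according to $y$. The algorithm cannot sample it, because it does not know the slots. However, a test using only $y$ distinguishes pairs of points that almost always share a center from pairs that almost never do.

Replace each $u\in T$ by an interval of length $y_u$, and write $\lambda$ for total length. Each slot has length 1, and the random transversal corresponds to one uniform *sample* from each slot. A point $p$ orders the intervals by preference, and each interval from left to right. Two points share a center exactly when they have the same first sample.

For points $p,q$, let $A_t$ and $B_t$ be the initial segments of length $t$ in their respective orders. Define a graph $G$ on $S$ by joining $p$ and $q$ when
$$\lambda(A_{1/2}\cap B_{1/2})\ge0.01\qquad\text{or}\qquad\lambda(A_1\cap B_1)\ge0.8.$$
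Put $\eta=10^{-4}$.

**Adjacent points share a center with probability at least $\eta$.** Take initial segments $A,B$ for $p,q$. Let $e_j$ and $f_j$ be the lengths of $A\cap B$ and $A\cup B$ in slot $j$. The points share a center if $A\cup B$ contains exactly one sample and it lies in $A\cap B$. This event has probability
$$P=\sum_j e_j\prod_{\ell\ne j}(1-f_\ell).$$
Under the first condition, $\sum f_\ell\le0.99$, so $P\ge0.01\cdot0.01=\eta$.

Under the second, $\sum f_\ell\le1.2$ and $\sum(f_\ell-e_\ell)\le0.4$. If some $f_j\ge0.6$, its term is at least $0.2\cdot0.4$. Otherwise $1-f_\ell\ge e^{-2f_\ell}$ for all $\ell$, so $P\ge0.8e^{-2.4}>\eta$.

**Nonadjacent points are separated with probability at least $\eta$.** Call initial segments $A,B$ for $p,q$ *splitting* if $\lambda(A\cap B)\le1/2$ and there are two disjoint families of slots, one holding length at least $0.02$ of $A\setminus B$ and the other at least $0.02$ of $B\setminus A$.

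Suppose $A,B$ are splitting. With probability at least $1/2$, no sample is in $A\cap B$. Conditioned on this, the samples remain independent and are no less likely to fall in $A\setminus B$ or in $B\setminus A$. If both sets are hit, $p$ and $q$ are separated. So separation has probability at least $\frac12(1-e^{-0.02})^2>\eta$.

It remains to find splitting segments for nonadjacent $p,q$. Suppose $A_{1/2},B_{1/2}$ are not splitting. The sets $A'=A_{1/2}\setminus B_{1/2}$ and $B'=B_{1/2}\setminus A_{1/2}$ each have length above $0.49$.

Some slot $I$ holds at least $0.02$ of $A'$. Otherwise we could divide the slots into two families each holding at least $0.02$ of $A'$, and one of them would hold at least $0.02$ of $B'$. Consequently less than $0.02$ of $B'$ lies outside $I$. In turn, less than $0.02$ of $A'$ lies outside $I$. So $I$ holds more than $0.47$ of each, and
$$\lambda\bigl(I\setminus(A_{1/2}\cup B_{1/2})\bigr)<0.06,\qquad \lambda(A_{1/2}\setminus I),\ \lambda(B_{1/2}\setminus I)<0.03.$$
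Since $\lambda(A_1\cap B_1)<0.8$, we may assume by symmetry that $\lambda(I\setminus A_1)>0.1$. Then also $\lambda(A_1\setminus I)>0.1$. Hence $A_1\setminus B_{1/2}$ has length above $0.07$ outside $I$, and $B_{1/2}\setminus A_1$ has length above $0.04$ inside $I$. So $A_1,B_{1/2}$ are splitting.

**Extracting proxies.** Call a point *typical* if the random transversal misplaces it with probability below $\eta/2$. Every transversal misplaces at most $m$ points, so at most $2m/\eta$ points are atypical. By the two bounds above, typical points are adjacent exactly when they lie in the same optimal cluster.

As in the standard 3-approximation for cluster vertex deletion, remove from $G$ a maximal family of vertex-disjoint induced three-vertex paths. What remains is a disjoint union of cliques. Output these cliques.

Each removed path contains an atypical point. So the set $Z$ of removed or atypical points has size at most $6m/\eta$. Let $K_i$ be the clique containing $C_i\setminus Z$, or $\emptyset$ if $C_i\subseteq Z$. The sets $K_i$ are disjoint and $K_i\triangle C_i\subseteq Z$. Hence $\sum_i|K_i\triangle C_i|\le12m/\eta$.

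If $m=0$, the cliques are exactly the clusters. Otherwise, each $K_i$ that is not a proxy for $C_i$ contributes more than $m/4$ to this sum, so there are at most $48/\eta$ such indices. Cliques other than the $K_i$ lie in $Z$, so at most $6/\eta$ of them have more than $m$ points. Every proxy has more than $m$ points, and $54/\eta<10^6$. ∎

## 9. Proof of Facts 3 and 4

### Fact 3

Fixing a leader settles its cluster, so the first statement follows from Lemma 2(a). In every transversal, a spoiled cluster has more than $|C_i|/16>m/8$ misplaced points. Eight spoiled clusters would give more than $m$. ∎

### Fact 4

**Finding leaders.** For an active cluster $i$ and distinct $u,v\in T$, write $u\Rightarrow_i v$ if at most a quarter of the proxy $K_i$ prefers $v$ to $u$. The uniform distributions on $K_i$ and $C_i$ have total variation distance
$$1-\frac{|K_i\cap C_i|}{\max\{|K_i|,|C_i|\}}\le\frac18.$$
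Therefore
$$\delta_i(u,v)\le\tfrac18\ \text{ implies }\ u\Rightarrow_i v,\qquad\text{and}\qquad u\Rightarrow_i v\ \text{ implies that $u$ beats $v$ on $i$}.\tag{3}$$

Choose $t_i\in T$ with the largest out-degree under $\Rightarrow_i$. Let $H$ be the set of leaders of $i$. By Lemma 2(b) and (3), leaders have out-degree at least $|T\setminus H|$, and other points have smaller out-degree. So $t_i$ is a leader. In particular, the points $t_i$ are distinct.

**Testing for a shared slot.** Consider all triples $(a,b,J)$ in which $a\ne b$ are active, $J=\Gamma(c)\cap T$ for some $c\in S$, $y(J)=1$, and $t_a,t_b\in J$. Call a nonempty set $R\subseteq T\setminus J$ *closed* if
$$u\Rightarrow_a v\ \text{ and }\ u\Rightarrow_b v\qquad\text{for all }u\in R,\ v\in T\setminus(J\cup R).$$
The set $T\setminus J$ is closed. Any two closed sets are nested, because $u\Rightarrow_a v$ and $v\Rightarrow_a u$ cannot both hold.

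Let $R$ be the smallest closed set. To compute it, start from each single point, add violating points $v$ until none remains, and keep the smallest result. The triple *passes* if $y(R)\le1$.

**Claim A.** *If $J$ is a slot, then $R$ lies in one slot. In particular, the triple passes.*

*Proof.* Let $X'$ contain one point from each slot other than $J$. The point $t_a$ wins $a$ in $X'+t_a$, and $t_b$ wins $b$ in $X'+t_b$. So each cluster $\ell\ne a,b$ is won, in both sets, by the member of $X'$ that beats the rest of $X'$ on $\ell$. Exactly one member of $X'$ is left over. By (W), it wins $b$ in $X'+t_a$ and wins $a$ in $X'+t_b$.

Hence the leaders of $b$ after fixing $t_a$ are exactly the leaders of $a$ after fixing $t_b$. Call this set $H'\subseteq T\setminus J$. It lies in one slot. Since $a$ and $b$ are calm, Lemma 2(b) applies after either fixing. With (3), it shows that $H'$ is nonempty and closed. Thus $R\subseteq H'$. ∎

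**Claim B.** *Suppose the triple passes. If $y(R)<1$, then $J$ is a slot. If $y(R)=1$, then $J\cup R$ is a union of two slots.*

*Proof.* For each $v\in R$, the set $J\cup R$ contains a whole slot other than that of $v$. If it did not, some transversal would meet $J\cup R$ only in $v$. By (3), $v$ would win both $a$ and $b$ there, contrary to (W).

Recall that $y$ is positive and $y(J\cup R)\le2$. If $J\cup R$ contains two slots, it equals their union and $y(R)=1$.

Otherwise it contains exactly one slot. That slot avoids every $v\in R$, so it lies in $J$. It equals $J$ because $y(J)=1$. By Claim A, $R$ lies in another slot, and it is not that whole slot. So $y(R)<1$. ∎

**Making progress.** There are three cases.

- *Some triple passes with $y(R)<1$.* We know that the slot of $t_a$ is $J$, so we can fix $t_a$. This deletes $t_b$.

- *Some triple passes with $y(R)=1$.* The set $U=J\cup R$ is a union of two slots and has at least three points. Take any $u\in U$. Since $y^u(U)=2$, some $u'\in U-u$ has $y^u_{u'}>0$. Since $y^u_u=1$, the point $u'$ is in the other slot. Delete $U\setminus\{u,u'\}$ and set both coordinates to 1. This fixes $u$ and $u'$, and shrinks $T$.

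- *No triple passes.* By condition 2 and Claim A, no two points $t_i$ share a slot. So some transversal $X$ contains them all. Each other member of $X$ wins an inactive cluster. That cluster is settled, so its winner lies in every transversal and forms a singleton slot. Singleton slots are exactly the points with $y_u=1$. Hence we can return
$$X=\{t_i:i\text{ active}\}\cup\{u:y_u=1\}.\qquad∎$$

## 10. Lower Bounds

The resilience factor in Theorem 1 is optimal unless NP = RP, already at $\varepsilon=0$ [BHW 2020]. The next theorem shows that both of its conclusions are also optimal.

**Theorem 2.** *Fix $\alpha\ge1$, an integer $L\ge2$, and $\gamma\in(0,1)$. Consider $(\alpha,\varepsilon)$-PR instances of AKC with all $|C_i|>L\varepsilon n$, where $\varepsilon$ is part of the input. Unless P = NP, no polynomial-time algorithm does either of the following on all such instances:*

*(a) find $k$ centers of cost less than $2r^*$;*

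*(b) find a clustering that is $(1-\gamma)\varepsilon$-close to some optimal clustering.*

*Proof.* Let $\psi$ be a satisfiable CNF formula with $k$ variables and $m$ clauses, counting repetitions. For each variable, create two literal points and a *core* of $Lm+1$ points. Create one point for each clause. Draw unit arcs from each literal to its negation, to the core of its variable, and to the clauses containing it. Let $d$ be the shortest-path distance, capped at $\Lambda=\lceil\alpha\rceil+2$. Set $\varepsilon=m/n$.

A literal is reachable only from its own pair. So $k$ centers of cost less than $\Lambda$ consist of one literal per variable. Their cost is 1 if this assignment satisfies $\psi$, and at least 2 otherwise. In particular, $r^*=1$.

Under an $\alpha$-perturbation the optimal cost is at most $\alpha<\Lambda$. The optimal centers again form an assignment, and each literal or core point goes to the center of its own variable. Only the $m$ clause points can change cluster. So the instance satisfies the promise, whichever optimal clustering is taken as $\mathcal{OPT}$. An algorithm for (a) would find a satisfying assignment, which proves (a).

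For (b) we prune a search tree, as in Selman's argument for P-selective sets [S 1979]. Let $\varphi$ be a satisfiable CNF formula. Maintain at most $2/\gamma$ assignments to its first $t$ variables, one of which extends to a solution. Extend each in both ways to the next variable, obtaining $\pi_1,\dots,\pi_q$.

Add variables $z_1,\dots,z_q$ to $\varphi$, with clauses stating that exactly one $z_j$ is true and that $z_j$ implies $\pi_j$. Suppose there are now $s$ clauses. Form $\psi$ by adding $M=\lceil2s/\gamma\rceil$ copies of $z_1\vee\dots\vee z_q$, so $m=s+M$. In every optimal clustering, all these copies lie in the cluster of the true $z_j$.

Run an algorithm for (b). Fewer than $m$ points are misplaced. So the output part $P_j$ matched with the cluster of $z_j$ can be recognized: it holds most of that variable's core. For the true $z_j$, the part $P_j$ contains at least
$$M-(1-\gamma)(s+M)\ge\gamma M-s\ge\gamma M/2$$
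of the copies. At most $2/\gamma$ indices $j$ meet this bound. Keeping only their assignments $\pi_j$ restores the invariant.

After the last variable, the list contains a solution of $\varphi$. Running this procedure with a polynomial time limit and checking the final list decides SAT. ∎

**AKC vs $k$-center.** Under exact resilience, both problems become tractable at factor 2. Robust resilience separates them. With large clusters, symmetric $k$-center is solvable exactly under $(3,\varepsilon)$-PR [BHW 2020, Section 6]. By Theorem 2, exact AKC remains NP-hard at every constant factor.

## 11. Conclusion

- With clusters larger than $2\varepsilon n$, $\varepsilon$-close recovery for AKC becomes tractable at $\alpha=2$, the same threshold as exact recovery under $\alpha$-PR.
- A larger constant $\alpha$ improves neither the achievable error nor the achievable radius.
- The significance is theoretical. The enumeration in Steps 2 and 3 gives an exponent in the millions, which we have not tried to optimize.

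## 12. Open Questions

- Is there a fast algorithm with the guarantee of Theorem 1?
- Can an $O(\varepsilon)$-close clustering be found with no bound on cluster sizes?
- Is symmetric $k$-center with large clusters solvable exactly under $(2,\varepsilon)$-PR?
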